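# Full-Spectrum Graph Neural Networks: Unconditional Expressivity at Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-spectrum GNNs (FSpecGNNs) filter signals on node pairs, or on $k$-tuples, with multivariate functions of the graph Laplacian. They are known to attain the power of Local 2-GNN if the spectrum is simple and the input contains every pair of frequencies. These hypotheses hold only when 1-WL already separates all nodes. We remove them and determine the cost in depth. For every $k\ge2$, on connected graphs with at most $n$ nodes, order-$k$ FSpecGNNs realize exactly the signals determined by the stable Local $k$-GNN coloring, and $2n^k$ layers with rank-one filters suffice. Conversely, $\Omega_k(n^k)$ layers are necessary for any filters, widths and activations, even on graphs of bounded degree and even on graphs with simple Laplacian spectrum. It follows that Local $k$-GNN refinement has iteration number $\Theta_k(n^k)$, a factor $n$ above that of the folklore $k$-WL test. For $k=2$, we also show that five layers suffice under a weaker spectral hypothesis that allows automorphisms.

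## 1 Introduction

Spectral GNNs on node signals are bounded by the 1-dimensional Weisfeiler–Leman (1-WL) test (Wang & Zhang, 2022). To pass this bound, Wang, Bo, Li and Xia (2026) introduced FSpecGNNs, which apply bivariate filters $g(L\otimes I,I\otimes L)$ to signals on node pairs. They bound polynomial filters by Local 2-GNN (their Theorem 3.7). They also prove that one linear layer is universal, and hence attains this bound, if $L$ has a simple spectrum and all $n^2$ Fourier coefficients of the input are nonzero (their Theorems 3.4 and 3.8).

These hypotheses exclude every unlabeled regular graph with more than one node, and every graph with a nontrivial automorphism. One filter can move information across the whole graph, so one might hope that a few nonlinear layers replace them. We therefore ask: *what do FSpecGNNs compute without spectral hypotheses, and how many layers do they need?*

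**Our contributions.** We answer both questions at every order $k\ge2$. Theorem 3.2 shows that FSpecGNNs have exactly the power of Local $k$-GNN on connected graphs, at depth $2n^k$. Theorem 4.1, the main technical result, shows that this depth is optimal up to a factor depending only on $k$. Theorem 3.3 keeps the depth constant under a hypothesis strictly weaker than that of Wang et al. For pairs, with $L=D-A$ on connected graphs, the picture is as follows.

| Hypothesis | Signals realized | Depth |
|---|---|---|
| Simple spectrum and no missing frequency pair (Wang et al.) | All | $1$ |
| One column of a linear layer is universal (Theorem 3.3) | All automorphism-invariant ones | At most $5$ |
| Simple spectrum only (Theorems 3.2, 4.1) | Those of Local 2-GNN | $\Theta(n^2)$ |
| None (Theorems 3.2, 4.1) | Those of Local 2-GNN | $\Theta(n^2)$ |

## 2 Preliminaries

**Notations.** Graphs are finite, simple and undirected, and may have node labels. We write $A$, $D$ and $J$ for the adjacency, degree and all-ones matrices. Unless stated otherwise, $L$ is either $D-A$ or $I-D^{-1/2}AD^{-1/2}$, with $D^{-1/2}$ zero at isolated nodes. Fix $k\ge2$. For a finite family $\mathcal G$ of graphs, a *signal* is a real function on $\Omega=\bigsqcup_{G\in\mathcal G}V(G)^k$. Let $\mathbf v[i\to w]$ be the tuple $\mathbf v$ with $v_i$ replaced by $w$. A matrix $M$ acts on coordinate $i$ by
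$$(M^{(i)}f)(\mathbf v)=\sum_w M_{v_iw}\,f(\mathbf v[i\to w]).$$

**Local $k$-GNN** (Morris et al., 2020; Zhang et al., 2024). The initial color $\chi^{(0)}(\mathbf v)$ is the *atomic type* of $\mathbf v$, which records its labels, equalities and adjacencies. The update is
$$\chi^{(t+1)}(\mathbf v)=\Big(\chi^{(t)}(\mathbf v),\ \big(\{\!\{\chi^{(t)}(\mathbf v[i\to w]):w\sim v_i\}\!\}\big)_{i=1}^k\Big).$$
The partition of $\Omega$ eventually stops changing, and its classes are the *stable colors*.

**FSpecGNNs of order $k$.** A *filter* is a function $g:\mathbb R^k\to\mathbb R$. It acts on signals as $g(L^{(1)},\dots,L^{(k)})$, an operator we also call $g$. On a finite family, every filter acts as some polynomial, by interpolation on the spectra. The input $H\in\mathbb R^{\Omega\times d}$ is a function of the atomic type. A layer is
$$H'=\sigma(gHW+\mathbf 1b^\top),\tag{1}$$
where $\sigma$ is a fixed continuous function that is not a polynomial, such as ReLU. This is the layer of Wang et al. with a bias added. The output is a linear combination of the channels of the last layer.

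**General networks.** Our lower bound allows any layer of the form
$$H'=\Phi(g_1H,\dots,g_rH),\tag{2}$$
with any number of filters and an arbitrary function $\Phi$ applied to each row. This covers skip connections, MLPs and channel-wise filters. Parameters may depend on $\mathcal G$, but are shared by its members. A network or coloring *distinguishes* two graphs if the multisets of its values on their tuples differ.

## 3 Expressivity of Full-Spectrum GNNs

### 3.1 The Scope of the Spectral Hypotheses

For $k=2$, signals on one graph are matrices. Let $\mathcal B$ be the span of the matrices $p(L)Xq(L)$, where $p,q$ are polynomials and $X$ is a function of the atomic type. Every output of a linear layer lies in $\mathcal B$. The hypotheses of Theorem 3.8 of Wang et al. imply $\mathcal B=\mathbb R^{n\times n}$, by their Theorem 3.4.

**Proposition 3.1.** *If $\mathcal B=\mathbb R^{n\times n}$, then 1-WL gives all nodes different colors.*

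The proof is in Appendix C.1. Wang & Zhang (2022) make an analogous observation for node signals.

### 3.2 Exact Expressivity without Spectral Hypotheses

**Theorem 3.2.** *Let $k\ge2$, and let $\mathcal G$ be a finite family of graphs with at most $n$ nodes each. Suppose that they are all connected, or that the label of a node determines its degree. For a signal $f$, the following are equivalent.*

1. *$f$ is constant on each stable Local $k$-GNN color.*
2. *$f$ is the output of a general network.*
3. *$f$ is the output of an FSpecGNN of depth at most $2n^k$ whose filters all have the form $\prod_{i=1}^k(1+c_is_i)$.*

*If $\mathcal G$ is a single graph, depth $n^k$ suffices.*

The proof is in Appendix C.3. Taking $f$ injective on colors gives one network that distinguishes exactly the same graphs of $\mathcal G$ as Local $k$-GNN. Moreover, FSpecGNNs are universal on a connected graph if and only if all its tuples have different stable colors.

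The assumption on $\mathcal G$ cannot simply be omitted. On $K_2\sqcup K_3$, every network is constant on the pairs that meet both components, whereas Local 2-GNN separates such a pair from its reverse.

### 3.3 Constant Depth under a One-Column Hypothesis

Let $\mathbf 1_r$ denote the indicator vector of a node $r$.

**Theorem 3.3.** *Let $k=2$, let $G$ be connected, and let $L=D-A$. If $\mathcal B\mathbf 1_r=\mathbb R^n$ for some node $r$, then every automorphism-invariant pair signal is the output of an FSpecGNN of depth five.*

The proof is in Appendix C.4. The hypothesis follows from $\mathcal B=\mathbb R^{n\times n}$. It also holds if the spectrum is simple and no eigenvector vanishes at $r$, as at the end of a path, so it allows automorphisms.

## 4 Optimal Depth

### 4.1 A Lower Bound for Arbitrary Filters

**Theorem 4.1.** *For every $k\ge2$ there is $c_k>0$ such that, for all large $n$, there are connected unlabeled graphs $G_0,G_1$ on a common set of at most $n$ nodes with the following properties. Here $L$ may be either Laplacian or the adjacency matrix.*

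- *(a) Local $k$-GNN distinguishes $G_0$ from $G_1$.*
- *(b) No general network of order $k$ and depth at most $c_kn^k$ distinguishes them.*
- *(c) Every such network gives the same representation to two tuples of $G_0$ that have different stable Local $k$-GNN colors.*

*The graphs can be chosen with maximum degree $O_k(1)$. Alternatively, they can be chosen so that $D-A$ has a simple spectrum on both.*

The proof occupies Appendices D and E. By (c), if the nonvanishing hypothesis is deleted from Theorem 3.8 of Wang et al., its conclusion fails for $L=D-A$ even with $o(n^2)$ nonlinear layers.

**Corollary 4.2.** *Fix $k\ge2$.*

1. *The least depth at which FSpecGNNs match Local $k$-GNN on all connected graphs with at most $n$ nodes is $\Theta_k(n^k)$.*
2. *On $G_0$, each of the first $\lfloor c_kn^k\rfloor$ layers strictly enlarges the space of realizable signals.*
3. *In the worst case, Local $k$-GNN needs $\Theta_k(n^k)$ rounds, both to stabilize and to distinguish two graphs.*

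### 4.2 Why Global Filters Do Not Help

The graphs contain $k$ cyclic tracks of lengths $3p_1,\dots,3p_k$, where the $p_s$ are pairwise coprime and of order $n$. They encode parity variables $a^s_t$ with $a^s_t+a^s_{t+1}=e^s_t$. The variables $e^s_t$ are constrained so that the equation
$$a^1_t+\dots+a^k_t=0$$
can be advanced along all tracks together, but not along one track alone. The two graphs differ in a parity that is detected only after this equation has advanced about $p_1\cdots p_k$ steps.

Each such equation corresponds to a subspace of signals that is invariant under all the $L^{(i)}$. A filter therefore cannot advance it, whatever its degree. A pointwise nonlinearity advances it by at most one step.

## 5 Related Works

The closest work is Wang et al. (2026), who also propose the extension to order $k$. Vasileiou et al. (2026) bound node-level spectral GNNs with continuous filters by 1-WL through a reduction to polynomial filters, which we use as well. Gai et al. (2025) prove a strict depth hierarchy and a tight linear depth bound for spectral invariant GNNs, which are weaker than Local 2-GNN. Hordan et al. (2025) obtain completeness of such networks on simple spectra from nonvanishing eigenvector entries, an idea related to Theorem 3.3.

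For the folklore $k$-WL test, Döring & Neuen (2026) prove an upper bound of $O(n^{k-1})$ rounds. Matching lower bounds are due to Fürer (2001) for $k=2$ and to Curticapean et al. (2026) for $k\ge3$. That test is stronger than Local $k$-GNN, yet by Corollary 4.2 its worst-case number of rounds is smaller by a factor $n$. In particular, lower bounds for it cannot yield Theorem 4.1.

Our graphs use the parity gadgets of Cai et al. (1992), and the bijection in Lemma D.4 follows their method of moving a twist. Rows with coprime periods appear in the compressed construction of Grohe et al. (2023). What we add is the synchronization of the tracks, and an invariant that survives arbitrary filters.

Hordan et al. (2026) show that the WL hierarchy is incomplete on multigraphs with simple spectrum, and Maehara (2026) proves such incompleteness for graphs. We need a Laplacian construction of linear size that preserves the depth bound, and give one in Appendix E.2.

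## 6 Conclusion

On connected graphs, FSpecGNNs of every order $k\ge2$ have exactly the expressivity of Local $k$-GNN. The depth required is $\Theta_k(n^k)$, and neither richer filters nor a simple spectrum reduces its order.

## A Arrangement of the Appendix

Appendix B lists limitations. Appendix C proves the results of Section 3. Appendix D proves the lower bound for a class of graphs, and Appendix E finds graphs of bounded degree and of simple spectrum in that class.

## B Discussions and Potential Limitations

The upper bounds assert the existence of real weights and say nothing about training or precision. The lower bound concerns inputs determined by the atomic type, and its simple-spectrum version is proved only for $D-A$. The hard graphs have automorphisms, so the optimal depth on asymmetric graphs remains open.

## C Expressivity of Full-Spectrum GNNs

An *algebra* is a space of signals that contains the constants and is closed under pointwise products. It consists of all signals constant on the classes of some partition of $\Omega$, so it is closed under every pointwise function.

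Let $\mathcal A_0$ be the algebra of functions of the atomic type, and $\mathcal C$ the algebra of functions of the stable color. Applied to the indicator of a color, $A^{(i)}$ counts neighbors of that color. Hence $\mathcal C$ is the smallest algebra that contains $\mathcal A_0$ and is invariant under every $A^{(i)}$.

### C.1 Proof of Proposition 3.1

Let $I_a$ be the diagonal indicator matrix of label $a$. For $k=2$, the space $\mathcal A_0$ is spanned by the matrices
$$I_a,\qquad I_aAI_b,\qquad I_aJI_b.\tag{3}$$
The node signals that are constant on stable 1-WL colors form a nonzero space invariant under $I_a$, $A$, $D$ and $J$. It is therefore invariant under $\mathcal B$. If $\mathcal B=\mathbb R^{n\times n}$, this space is $\mathbb R^n$. ∎

### C.2 One Filter per Layer Suffices

**Lemma C.1.** *Let $\mathcal A$ be the algebra generated by the columns of $g_1H,\dots,g_rH$. Let $m_1,\dots,m_r$ be distinct monomials in a vector of variables $c$. Then for some $c,W,b$, the channels of (1) with $g=\sum_jm_j(c)g_j$ span $\mathcal A$.*

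*Proof.* If $\mathcal A$ separates two tuples, the difference of their rows in $gH$ is a nonzero polynomial in $c$. Choose $c$ so that none of these finitely many differences vanishes. Then choose $w$ orthogonal to none of them. The signal $z=gHw$ lies in $\mathcal A$ and separates its classes, so $\mathcal A$ consists of all functions of $z$.

For continuous nonpolynomial $\sigma$, the functions $z\mapsto\sigma(az+b)$ span a dense subspace of the continuous functions on any compact subset of $\mathbb R$ (Leshno et al., 1993). On the finite range of $z$, finitely many of them therefore span all functions. Use these as the channels. ∎

Let $\mathcal R_T$ be the set of outputs of general networks of depth $T$. Then $\mathcal R_0=\mathcal A_0$, and $\mathcal R_{T+1}$ is the algebra generated by all filtered elements of $\mathcal R_T$. By Lemma C.1 and induction, FSpecGNNs of depth $T$ have the same set of outputs.

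### C.3 Proof of Theorem 3.2

Clearly (3) implies (2). The degree signal $d_i=A^{(i)}\mathbf 1$ lies in $\mathcal C$. So $\mathcal C$ is invariant under each $L^{(i)}$, hence under each filter. Thus (2) implies (1).

**Depth.** Let $\mathcal A_{t+1}$ be the algebra generated by the signals $\prod_{i\in S}L^{(i)}f$, for $f\in\mathcal A_t$ and $S\subseteq[k]$. Apply Lemma C.1 with the monomials $\prod_{i\in S}c_i$. By induction, some FSpecGNN of depth $t$ with filters $\prod_i(1+c_is_i)$ has channels spanning $\mathcal A_t$.

The chain $(\mathcal A_t)$ is increasing, and is constant after its first repetition. Whether $\mathcal A_t$ separates two tuples depends only on the one or two graphs containing them. On two graphs the dimension is at most $2n^k$, and on one graph at most $n^k$. So by the stated depth the chain reaches its limit $\mathcal A_\infty$, which is invariant under every $L^{(i)}$.

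**Recovering the degrees.** It remains to prove $\mathcal C\subseteq\mathcal A_\infty$. The operator $A^{(i)}$ equals $d_i-L^{(i)}$ or $d_i^{1/2}(1-L^{(i)})d_i^{1/2}$. It therefore suffices to show $d_i\in\mathcal A_\infty$. This is immediate if labels determine degrees, so assume the graphs are connected.

Choose $j\ne i$ and put $\iota=\mathbb 1[v_i=v_j]$. Then $L^{(i)}\iota=L_{v_iv_j}$. Hence $\mathcal A_\infty$ contains the signal $h$ that equals $1/L_{v_iv_j}$ when $v_i\sim v_j$ and is zero otherwise. Since $\iota\cdot L^{(j)}h=\iota\,d_i$, it also contains $\iota_\delta=\iota\cdot\mathbb 1[d_i=\delta]$ for each $\delta$. Now
$$(L^{(j)})^r\iota_\delta=(L^r)_{v_jv_i}\,\mathbb 1[d_i=\delta].$$
The entry of $L^r$ is nonzero when $r$ is the distance from $v_i$ to $v_j$, because all shortest paths contribute with the same sign. So $\{d_i=\delta\}$ is the support of $\sum_{r<n}((L^{(j)})^r\iota_\delta)^2$, and $d_i\in\mathcal A_\infty$. ∎

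### C.4 Proof of Theorem 3.3

We have $\mathcal B\subseteq\mathcal R_1$. Color the pair $(u,v)$ by $\chi(u,v)=(M_{uv})_{M\in\mathcal B}$. By hypothesis, the colors in column $r$ are distinct.

Suppose column $v$ has the same multiset of colors as column $r$. Then some permutation matrix $\Pi$ satisfies $\Pi M\mathbf 1_r=M\mathbf 1_v$ for all $M\in\mathcal B$. Since $L\mathcal B\subseteq\mathcal B$, we get $\Pi LM\mathbf 1_r=L\Pi M\mathbf 1_r$, and so $\Pi L=L\Pi$. The choices $M=I$ and $M=I_aJ$ show that $\Pi$ maps $r$ to $v$ and preserves labels. Thus $\Pi$ is an automorphism.

Consequently, the orbit of $(u,r)$ is determined by its color and the multiset of colors in its column. As $G$ is connected, $J$ is a polynomial in $L$, so a filter computes column sums. The indicator $O_u$ of this orbit therefore lies in $\mathcal R_2$.

Given any pair $(u,w)$, choose $M\in\mathcal B$ with $M\mathbf 1_r=\mathbf 1_w$. Since $M$ commutes with automorphisms, the indicator of the orbit of $(u,w)$ is a multiple of $O_uM^\top$. The matrix $M^\top$ is a combination of terms $p(L)Xq(L)$ with $X$ in (3).

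Right multiplication by $I_a$ or $D$ is pointwise multiplication by $JI_a$ or $JA$, both in $\mathcal R_1$. Hence $O_up(L)I_a\in\mathcal R_3$. Using $A=D-L$, we get $O_up(L)X\in\mathcal R_4$ and then $O_up(L)Xq(L)\in\mathcal R_5$. Orbit indicators span the invariant signals. ∎

## D The Depth Lower Bound

### D.1 Parity Graphs

A *cell* $F$ carries a nonzero finite vector space $X_F$ over $\mathbb F_2$. Its *core* $F^\circ$ is the dual space, whose elements are nodes. A *link* $l$ joins two cells $F\ne F'$ and has nonzero *ends* $x\in X_F$ and $x'\in X_{F'}$. Two cells have at most one link between them. A *twist* $\theta$ assigns a bit to each link. Nodes $\alpha\in F^\circ$ and $\alpha'\in F'^\circ$ of linked cells are adjacent when
$$\alpha(x)+\alpha'(x')=\theta(l).$$

A *section* is an element $\gamma$ of $\Gamma=\prod_FF^\circ$. It acts on the cores by translation. Its *defect* is the twist $\partial\gamma(l)=\gamma_F(x)+\gamma_{F'}(x')$, and $\gamma$ is *closed* if $\partial\gamma=0$. We identify a link with its indicator twist.

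A *decoration* enlarges each core to a set $V_F$ on which $F^\circ$ acts, extending translation. It also adds a $\Gamma$-invariant set of edges, none joining the cores of two different cells. Fix a decoration that leaves no node isolated, and call the resulting graph $G_\theta$. Each section $\gamma$ is an isomorphism from $G_\theta$ to $G_{\theta+\partial\gamma}$.

For $x\in X_F$, let $W_{F,x}$ consist of the node signals supported on $V_F$ with $f(\gamma v)=(-1)^{\gamma_F(x)}f(v)$. These spaces decompose the node signals orthogonally. Call $(F,x)$ and $(F',x')$ *coupled* if they are equal, if $x=x'=0$, or if they are the two ends of a link.

**Lemma D.1.** *Let $L_\theta$ be the adjacency matrix or either Laplacian of $G_\theta$. Its block between $W_{F,x}$ and $W_{F',x'}$ is zero unless the two are coupled. For the ends of a link $l$, the block is $(-1)^{\theta(l)}$ times that of $L_0$. All other blocks are independent of $\theta$.*

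*Proof.* On the two cores, a link contributes the matrix
$$\tfrac12\big(1+(-1)^{\theta(l)}(-1)^{\alpha(x)}(-1)^{\alpha'(x')}\big).\tag{4}$$
The first term couples $W_{F,0}$ with $W_{F',0}$, and the second couples the two ends. The decoration edges commute with $\Gamma$, so they preserve each $W_{F,x}$ with $x\ne0$, as well as $\bigoplus_FW_{F,0}$. Degrees are $\Gamma$-invariant and independent of $\theta$, so $D$ preserves every $W_{F,x}$. ∎

### D.2 The Construction

Let $m\ge1$ and $p_s=1+s\,k!\,m$ for $s\in[k]$. These numbers are pairwise coprime, since a common prime factor of two of them would divide $k!\,m$. Put
$$P=p_1\cdots p_k,\qquad \beta=\lfloor P/2\rfloor,\qquad t_-=0,\qquad t_+=3\beta.$$
*Times* are elements of $\mathbb Z_{3P}$. The distance between $t_-$ and $t_+$ in this cycle is $3\beta$. Let $\omega$ generate $\mathbb F_4^\times$.

We list the cells and give *names* to some of their vectors. In the name $e^s_t$ the index $t$ is read modulo $3$. In $a^s_t$ and $C^s_t$ it is read modulo $3p_s$.

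- The *control cell* $Z$ has $X_Z=\mathbb F_4^k/\mathbb F_4(1,\dots,1)$. The class of $\omega^t$ times the $s$-th unit vector is named $e^s_t$.
- The *track cell* $C^s_t$ has a two-dimensional space, whose nonzero vectors are named $a^s_t$, $a^s_{t+1}$ and $e^s_t$.
- Each *side* $\varepsilon\in\{-,+\}$ has $k+2$ *anchors*. An anchor $\rho$ has $X_\rho=\mathbb F_2^k/\mathbb F_2(1,\dots,1)$. The class of the $s$-th unit vector is named $y^s_\rho$.
- The *hub* $Y^s_\varepsilon$ has a basis named $y^s_\rho$, where $\rho$ ranges over the anchors of side $\varepsilon$. The sum of this basis is named $a^s_{t_\varepsilon}$.

For each name, join the cells in which it occurs by a path of links whose ends bear that name. Two cells share at most one name, so this is permitted. There are $O_k(m)$ cells, each of bounded size and with boundedly many links.

*Row $s$* consists of the cells $C^s_t$ and the hubs $Y^s_\pm$. No link joins different rows, and a vector in a row cell has at most one name. Let $[s,\rho]$ be the link for the name $y^s_\rho$. Fix an anchor $\rho_0$ on side $-$. The graph $G_0$ has twist $0$, and $G_1$ has twist $\theta=[1,\rho_0]$.

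We use three kinds of sections, each zero wherever it is not specified.

1. For anchors $\rho\ne\rho'$, the section $\mu(s;\rho,\rho')$ is supported on row $s$. Among the basis vectors of the hubs, it is $1$ exactly on $y^s_\rho$ and $y^s_{\rho'}$. If the anchors are on opposite sides, it is also $1$ on every $a^s_t$ and $0$ on every $e^s_t$. Its defect is $[s,\rho]+[s,\rho']$.
2. For $r\ne s$, the section $\nu(\rho;r,s)$ is supported on $\rho$. Among the names there, it is $1$ exactly on $y^r_\rho$ and $y^s_\rho$. Its defect is $[r,\rho]+[s,\rho]$. Put $\nu(\rho;s,s)=0$.
3. For $\eta\in Z^\circ$, the section $\zeta_\eta$ equals $\eta$ on $Z$. On track cells it sends $e^s_t$ to $\eta(e^s_t)$ and $a^s_t$ to $\eta(e^s_0+\dots+e^s_{t-1})$. It is well defined and closed because $e^s_0+e^s_1+e^s_2=0$ and $3$ divides $t_\pm$.

### D.3 Modes and Fronts

A *box* is a tuple of cells $B=(F_1,\dots,F_k)$. It stands also for the set of node tuples $\prod_iV_{F_i}$. A *mode* on $B$ is a vector $\mathbf x\in X_B=\prod_iX_{F_i}$, and we regard $B$ as part of the mode. The spaces $\mathcal W_{\mathbf x}=\bigotimes_iW_{F_i,x_i}$ decompose the signals on $k$-tuples.

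A section multiplies $\mathcal W_{\mathbf x}$ by $(-1)^{\langle\gamma,\mathbf x\rangle}$, where $\langle\gamma,\mathbf x\rangle=\sum_i\gamma_{F_i}(x_i)$. Call $\mathbf x$ *balanced* if this pairing is zero for every closed $\gamma$. For a balanced mode, the pairing depends only on $\partial\gamma$.

A box is *full* if it contains one cell from each row. It is a *hub box of side $\varepsilon$* if it consists of the $k$ hubs of that side. A *front at time $t$* is a mode on a full box whose entry in row $s$ is named $a^s_t$ for every $s$. Its time is unique, since the least common multiple of the $3p_s$ is $3P$.

Fronts are balanced. Indeed, a closed section gives each name a single value. The values of $y^1_\rho,\dots,y^k_\rho$ sum to zero, as do those of $e^1_t,\dots,e^k_t$. By induction from $t=0$, so do those of $a^1_t,\dots,a^k_t$.

**Lemma D.2.** *Let $B$ be full and not a hub box, and order its cells by row. A balanced mode on $B$ is a front, or zero, or $(e^1_t,\dots,e^k_t)$ with $B=(C^1_t,\dots,C^k_t)$. Moreover, on any box, the times of two fronts differ by at most one.*

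*Proof.* For $r\ne s$, the section
$$\mu(r;\rho,\rho')+\mu(s;\rho,\rho')+\nu(\rho;r,s)+\nu(\rho';r,s)\tag{5}$$
is closed. Its last two terms vanish on $B$.

Suppose $F_s=Y^s_\varepsilon$. Choose $r$ with $F_r\ne Y^r_\varepsilon$, and take $\rho,\rho'$ on side $\varepsilon$. Pairing $\mathbf x$ with (5) shows that all coordinates of $x_s$ are equal. So every entry of $\mathbf x$ is zero, an $a$-vector or an $e$-vector.

Next take $\rho,\rho'$ on opposite sides. Pairing with (5) shows that either all entries are $a$-vectors or none is.

If none is, pairing with all $\zeta_\eta$ gives $\sum_sx_s=0$ in $X_Z$. So either $\mathbf x=0$, or each $x_s$ is the $e$-vector of a cell $C^s_{t_s}$ and the $t_s$ agree modulo $3$.

If $x_s=a^s_{t_s}$ for all $s$, the same pairing shows that $1+\omega+\dots+\omega^{t_s-1}$ is independent of $s$. This sum is $0$, $1$ or $\omega^2$ according as $t_s$ is $0$, $1$ or $2$ modulo $3$. So again the $t_s$ agree modulo $3$. In both cases, the Chinese remainder theorem gives $t$ with $t\equiv t_s\pmod{3p_s}$ for all $s$.

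Finally, a hub box carries only one front. On another box, two distinct fronts differ by a nonzero balanced mode that is not a front. The box is then $(C^s_t)_s$, and the fronts have times $t$ and $t+1$. ∎

### D.4 One Step per Layer

The *delay* of a front is the distance from its time to $\{t_-,t_+\}$. Other balanced modes have delay zero. Let $S_T$ be the set of balanced modes of delay at most $T$, and let $\mathcal V_T=\bigoplus_{\mathbf x\in S_T}\mathcal W_{\mathbf x}$.

Two modes are *neighbors* if they agree outside one coordinate and are coupled in that coordinate. A neighbor of a balanced mode is balanced. A neighbor of a front is a front at the same time. By Lemma D.1, $\mathcal V_T$ is therefore invariant under every $L_0^{(i)}$, and hence under every filter.

**Lemma D.3.** *On $G_0$, every channel of a general network of depth $T$ lies in $\mathcal V_T$.*

*Proof.* Closed sections are automorphisms of $G_0$, so the input involves only balanced modes. The cells of a full box are distinct and unlinked. On such a box the atomic type is invariant under all sections, so only the zero mode occurs. Thus the input lies in $\mathcal V_0$.

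It remains to show that a pointwise function of signals in $\mathcal V_T$ lies in $\mathcal V_{T+1}$. Fix a box $B$, and let $U\subseteq X_B$ be the span of its modes in $S_T$. On $B$, the given signals are invariant under the annihilator of $U$ in $\prod_iF_i^\circ$, acting coordinatewise. The same holds for any pointwise function of them, whose modes therefore lie in $U$.

All elements of $U$ are balanced. Suppose $U$ contains a front of positive delay. Then $B$ is full and not a hub box. By Lemma D.2, the balanced modes on $B$ that are not fronts form a subspace. So $S_T$ already contains a front on $B$. By the same lemma, every front on $B$ has delay at most $T+1$. ∎

### D.5 The Two Graphs Are Indistinguishable

**Lemma D.4.** *Let $T<\beta$. There is a bijection $\pi$ from the tuples of $G_0$ to those of $G_1$ that preserves atomic types, and such that $\Pi f=f\circ\pi^{-1}$ satisfies $\Pi L_0^{(i)}=L_\theta^{(i)}\Pi$ on $\mathcal V_T$ for every $i$.*

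*Proof.* For an anchor $\rho\ne\rho_0$ put $\gamma_\rho=\mu(1;\rho_0,\rho)$, and put $\gamma_{\rho_0}=0$. Then $\partial\gamma_\rho=\theta+[1,\rho]$, which agrees with $\theta$ on all links not incident with $\rho$.

An anchor $\rho$ of side $\varepsilon$ is *safe* for a mode $\mathbf x\in S_T$ on $B$ if:

- $\rho$ is not a cell of $B$;
- $B$ is not a hub box of side $\varepsilon$;
- $\mathbf x$ is not a front whose time is within $T$ of $t_\varepsilon$.

**All safe anchors give the same value of $\langle\gamma_\rho,\mathbf x\rangle$.** Let $\rho\ne\rho'$ be safe. For every $s$, the section $\gamma_\rho+\gamma_{\rho'}$ has the same defect as $\mu(s;\rho,\rho')+\nu(\rho;1,s)+\nu(\rho';1,s)$. The last two terms vanish on $B$. It therefore suffices to find $s$ with $\langle\mu(s;\rho,\rho'),\mathbf x\rangle=0$.

If the anchors are on the same side, choose $s$ whose hub on that side is absent from $B$. If they are on opposite sides, then $B$ is not a hub box and $\mathbf x$ is not a front. If $B$ misses a row, choose that row. Otherwise Lemma D.2 shows that every entry of $\mathbf x$ is zero or an $e$-vector, and any $s$ works.

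**Each box has an anchor $\rho_B$ safe for all its modes in $S_T$.** By Lemma D.2 and $2T+1<3\beta$, there is a side $\varepsilon$ such that $B$ carries no front within $T$ of $t_\varepsilon$. In particular, $B$ is not a hub box of that side. Take any anchor of that side outside $B$.

**Neighbors in $S_T$ have a common safe anchor.** Their boxes contain at most $k+1$ cells in total, so each side has an anchor outside both. If the modes are fronts, their common time is within $T$ of exactly one of $t_\pm$, and we use the other side. If they are not fronts, we use a side for which neither box is a hub box. Such a side exists because the boxes share a cell.

**The bijection.** Let $\pi$ act on each box $B$ as the section $\gamma_{\rho_B}$. This section is an isomorphism from $G_0$ to a graph that agrees with $G_1$ outside $V_{\rho_B}$. So $\pi$ preserves atomic types.

For $\mathbf x\in S_T$, the map $\Pi$ multiplies $\mathcal W_{\mathbf x}$ by $(-1)^{u(\mathbf x)}$, where $u(\mathbf x)=\langle\gamma_\rho,\mathbf x\rangle$ for any safe $\rho$. Let $\mathbf x,\mathbf x'\in S_T$ be neighbors, and compute with a common safe anchor $\rho$. If they are coupled by a link $l$, then $l$ is not incident with $\rho$, so
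$$u(\mathbf x)+u(\mathbf x')=\partial\gamma_\rho(l)=\theta(l).$$
For the other two kinds of coupling the sum is zero. By Lemma D.1, these are exactly the signs by which the blocks of $L_\theta^{(i)}$ and $L_0^{(i)}$ differ. ∎

### D.6 Local $k$-GNN Distinguishes the Graphs

Call the decoration *identifying* if the indicator of each core is a function of the stable 1-WL color on $\{G_0,G_1\}$. In that case $\mathbb 1[v_i\in F^\circ]\in\mathcal C$ for all $i$ and $F$.

For a mode $\mathbf x$ on $B$ and a bit $b$, define a signal $\Psi_{\mathbf x,b}$ on $\{G_0,G_1\}$, supported on $\prod_iF_i^\circ$. On $G_0$ its value at $(\alpha_1,\dots,\alpha_k)$ is $(-1)^{\sum_i\alpha_i(x_i)}$. On $G_1$ it is $(-1)^b$ times this value.

**Lemma D.5.** *For an identifying decoration, Local $k$-GNN distinguishes $G_0$ from $G_1$. Moreover, for every $t$ there is a front $\mathbf x$ at time $t$ with $\Psi_{\mathbf x,1}\in\mathcal C$.*

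*Proof.* Say that $(\mathbf x,b)$ is *derived* if $\Psi_{\mathbf x,b}\in\mathcal C$. We have three rules.

*Addition.* The sum of two derived pairs on the same box is derived, by multiplying the signals.

*Transport.* If $(\mathbf x,b)$ is derived and $x_i$ is an end of a link $l$, we may replace $x_i$ by the other end and add $\theta(l)$ to $b$. To see this, apply $A^{(i)}$, restrict to the core of the other cell, and use (4).

*Initialization.* Let $l_1,\dots,l_k$ be links at a cell $F$, whose ends in $F$ sum to zero and satisfy no other nontrivial linear relation over $\mathbb F_2$. Let $\mathbf x'$ consist of their other ends, and put $b=\sum_i\theta(l_i)$. Apply $A^{(1)}\cdots A^{(k)}$ to $\mathbb 1[v_1=\dots=v_k\in F^\circ]$, and restrict to the cores of the box of $\mathbf x'$. Expanding the product of the factors (4) gives $2^{-k}|X_F|(\Psi_{0,0}+\Psi_{\mathbf x',b})$. So $(\mathbf x',b)$ is derived.

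Initialize at all anchors of one side and add the results. This derives the front on the hub box of side $-$ with bit $1$, and the front on the hub box of side $+$ with bit $0$. Initializing at $Z$ and transporting derives $(e^1_t,\dots,e^k_t)$ on $(C^1_t,\dots,C^k_t)$ with bit $0$, for every $t$.

A derived front at time $t$ can be transported to $(C^1_t,\dots,C^k_t)$. Adding this last mode turns it into a front at time $t+1$, with the same bit. Starting on side $-$, we derive fronts with bit $1$ at all times.

Transport the front at time $t_+$ to the hub box of side $+$, and add the same front with bit $0$. This gives $\Psi_{0,1}\in\mathcal C$. Its sum is positive on $G_0$ and negative on $G_1$, so the multisets of stable colors differ. ∎

### D.7 Proofs of Theorem 4.1 and Corollary 4.2

Appendix E gives two identifying decorations, each producing connected graphs with at most $C_km$ nodes. One has bounded degree and the other has simple spectrum. Take $m=\lfloor n/C_k\rfloor$. Since $P\ge m^k$, we have $\beta>c_kn^k$ for a suitable $c_k>0$ and all large $n$.

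Part (a) is Lemma D.5.

For (b), consider a network of depth $T<\beta$. Replace each filter by a polynomial that agrees with it on the spectra of both graphs. We claim that each channel on $G_1$ is the image under $\Pi$ of that channel on $G_0$. This holds for the input because $\pi$ preserves atomic types. Filters preserve it by Lemmas D.3 and D.4, since $\mathcal V_T$ is invariant. Pointwise maps commute with $\Pi$. So the multisets of representations agree.

For (c), suppose the representation on $G_0$ separated all stable colors. Changing the last pointwise map would then produce any signal of $\mathcal C$ on $G_0$ at the same depth. By Lemma D.5, these include a nonzero signal in $\mathcal W_{\mathbf x}$ for a front $\mathbf x$ at time $\beta$. Its delay is $\beta>T$, contradicting Lemma D.3. ∎

Part 1 of the corollary combines Theorems 3.2 and 4.1. For part 2, if $\mathcal R_T=\mathcal R_{T+1}$, the chain is constant from $T$ on. Then $\mathcal R_T=\mathcal C$ by Theorem 3.2, which (c) excludes for $T\le c_kn^k$. For part 3, a round of Local $k$-GNN is a general layer with $L=A$ acting on one-hot colors, so Theorem 4.1 applies. The upper bound follows by counting color classes. ∎

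## E Two Identifying Decorations

Number the cells $F_1,\dots,F_M$. Added nodes that are fixed by all sections are placed in $V_Z$. Constants in this appendix depend only on $k$.

### E.1 Bounded Degree

Add a path of fixed nodes $z_1,\dots,z_M$, and join $z_i$ to all of $F_i^\circ$. Attach one fixed leaf to each $z_i$, and a second one to $z_1$. The graph is connected and has bounded degree.

Core nodes have degree at least two. So 1-WL recognizes the leaves, then the path nodes, and then $z_1$ by its two leaves. It recognizes each $z_i$ by its distance from $z_1$ along the path, and finally each core.

### E.2 Simple Laplacian Spectrum

We first choose a diagonal perturbation that makes the spectrum simple, and then realize it approximately by adding nodes. The argument works for both twists with the same constants.

**Step 1: one cell.** Let $x_1,\dots,x_{q-1}$ be the nonzero vectors of $X_F$. For each $j$, add a pair of nodes $(j,0),(j,1)$, on which $\gamma$ acts by adding $\gamma_F(x_j)$ to the second entry. Join each $\alpha\in F^\circ$ to $(j,\alpha(x_j))$. Make the core and each pair a clique, and call these sets *orbits*. Doing this for all cells gives a graph $G'$ with $n'=O(m)$ nodes and maximum degree $\Delta=O(1)$.

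For an integer $\kappa_1$, let $h_F$ be $0$ on the core and $j\kappa_1$ on the $j$-th pair. Put $Q_F=\operatorname{diag}(h_F)-A(G'[V_F])$. In the orthonormal basis of characters on the orbits, $Q_F$ splits into:

- a block for each $x_j$, with diagonal $(1,\ j\kappa_1+1)$;
- a block for $0$, with diagonal $(1-q,\ \kappa_1-1,\ \dots,\ (q-1)\kappa_1-1)$.

In each block, the off-diagonal entries of the first row and column are $-\sqrt{q/2}$, and the other off-diagonal entries are zero. The eigenvalues of a block with diagonal $d_0<d_1<\cdots$ are thus the roots of
$$\lambda-d_0=\frac q2\sum_{i\ge1}\frac1{\lambda-d_i}.$$
No root equals a diagonal entry. As $\kappa_1\to\infty$, there is one root within $o(1)$ of each diagonal entry.

The only diagonal entry shared by different blocks is $1$. The roots near it satisfy $(\lambda-1)(\lambda-1-j\kappa_1)=q/2$, so they differ for different $j$. There are boundedly many values of $q$. Hence we can fix $\kappa_1$ and $\delta\in(0,1/2)$ so that the eigenvalues of each $Q_F$ are at distance at least $\delta$ from one another and from the integers.

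**Step 2: all cells.** For a large integer constant $\kappa_2$, put $h=i\kappa_2+h_{F_i}$ on $V_{F_i}$. Then $h$ takes different values on different orbits, and $\Delta<h<(M+1)\kappa_2$. Write
$$Q=\operatorname{diag}(h)-A(G')=N+R-E.$$
Here $N$ equals $i\kappa_2$ times the identity on $V_{F_i}$, $R=\bigoplus_FQ_F$, and $E$ is the adjacency matrix of the edges given by links. The norms of $R$ and $E$ are bounded independently of $\kappa_2$ and $m$.

We remove $E$ by a Schrieffer–Wolff (1966) transformation. Define a skew-symmetric matrix $S$ by the blocks $S_{ij}=E_{ij}/((i-j)\kappa_2)$ for $i\ne j$, and $S_{ii}=0$. Then $\|S\|\le\Delta/\kappa_2$ and $NS-SN=E$. Therefore, in operator norm and uniformly in $m$,
$$e^{-S}Qe^{S}=N+\int_0^1e^{-uS}Ee^{uS}\,du+e^{-S}(R-E)e^{S}=N+R+O(1/\kappa_2).$$
For large $\kappa_2$, the eigenvalues of $N+R$ are at distance at least $\delta$ from one another and from the integers. By Weyl's inequality, we can fix $\kappa_2$ so that those of $Q$ are at distance at least $\delta/2$ from one another and from the integers.

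Set $p(v)=h(v)-\deg_{G'}(v)\ge1$. This is constant on orbits and independent of the twist, and $Q=\operatorname{diag}(p)+L(G')$.

**Step 3: realizing the diagonal.** Let $K=\kappa_3n'+(M+1)\kappa_2$, where $\kappa_3$ is a large integer constant. List new fixed nodes as $b_1,c_1,\dots,b_K,c_K$. Insert each node $v$ of $G'$ into the list so that exactly $p(v)$ of the $c_i$ follow it. Let $G''$ be the threshold graph that joins each $c_i$ to all earlier nodes.

The final graph has the edges of both $G'$ and $G''$. It has $O(m)$ nodes, and it is connected through $c_K$. The new edges are $\Gamma$-invariant because $p$ is constant on orbits.

Write the list as $v_1,v_2,\dots$. We use the standard eigenbasis of a threshold graph (see Ke et al., 2025). Let $\xi_1$ be the constant unit vector, and for $j\ge2$ put
$$\xi_j=\frac{(j-1)\mathbf 1_{v_j}-\sum_{i<j}\mathbf 1_{v_i}}{\sqrt{j(j-1)}}.$$
These vectors are orthonormal. Direct substitution shows that $\xi_j$, for $j\ge 2$, is an eigenvector of $L(G'')$ with eigenvalue
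$$p(v_j)\ \text{ if }v_j\in V(G'),\qquad K-i+1\ \text{ if }v_j=b_i,\qquad K-i+j\ \text{ if }v_j=c_i.$$
The eigenvalue of $\xi_1$, which belongs to $v_1=b_1$, is $0$. For $v_j=c_i$, the number $j-i$ is positive and strictly increasing in $i$. So the eigenvalues belonging to the $b_i$ and $c_i$ are distinct integers.

Let $\Xi_0$ and $\Xi$ have columns $\mathbf 1_{v_j}$ and $\xi_j$ respectively, for $v_j\in V(G')$. These indices satisfy $j>2\kappa_3n'$. Hence $\|\xi_j-\mathbf 1_{v_j}\|^2\le2/j\le1/(\kappa_3n')$, and $\|\Xi-\Xi_0\|\le\kappa_3^{-1/2}$. The Laplacian of the final graph is $L(G'')+\Xi_0L(G')\Xi_0^\top$. It lies within $4\Delta\kappa_3^{-1/2}$ in operator norm of
$$L(G'')+\Xi L(G')\Xi^\top.$$
In the basis $(\xi_j)$, this last matrix is the direct sum of $Q$ and a diagonal matrix of distinct integers. Its eigenvalues are at least $\delta/2$ apart. Choose $\kappa_3$ with $4\Delta\kappa_3^{-1/2}<\delta/4$. By Weyl's inequality, the final graph has a simple Laplacian spectrum.

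**The decoration is identifying.** A node $v$ of $G'$ has degree $h(v)<K$ in the final graph, and has a neighbor in its own orbit. Each $c_i$ has degree at least $K$, and each $b_i$ is adjacent only to $c$-nodes. So the nodes of $G'$ are exactly the nodes of degree below $K$ that have a neighbor of degree below $K$. Among them, the degree determines the orbit. Thus 1-WL identifies every core. ∎
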